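\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\PF}{\mathcal P}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Hm}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lt}{\widetilde L}
\newcommand{\Lh}{\widehat L}
\newcommand{\Apar}{\mathcal A_{\texttt{par}}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}

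\title{The Sample Complexity of Minimax Pareto Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that is optimal for the worst-off group may still be needlessly inaccurate on other groups. Minimax Pareto fairness excludes this, and we determine how much data it requires, with no assumptions on the group distributions. For $m$ groups and VC dimension $d$, we show that $\widetilde\Theta(dm^2/(\eps\gamma)^2)$ adaptively collected samples are necessary and sufficient to be within $\eps$ of the minimax risk while leaving no group an avoidable error above $\gamma$. Non-adaptive sampling costs a further factor of $m$. We then characterize the dependence on $m$ for every class: it is nearly linear if the Littlestone dimension is finite, and quadratic for all other VC classes. Finally, we show that the weaker goal of competing with a Pareto optimal classifier can always be met at the rate $n^{-1/2}$, up to logarithms, and has sample complexity $\widetilde\Theta(dm^2/\eps^2)$ when $d\ge m$.
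\end{abstract}

\section{Introduction}

Minimax fairness asks for a classifier whose largest group risk is as small as possible. It is often preferred to equalizing risks because it never requires making a group worse off for no benefit. It does, however, permit this. When one group is much harder than the rest, the minimax objective is indifferent to what happens to the easier ones. \citet{martinez} therefore introduced \emph{minimax Pareto fairness}, which also demands \emph{no unnecessary harm}: no group's risk can be lowered without raising that of another.

\citet{shekhar} asked how a limited sampling budget should be divided among the groups to obtain a fair classifier. They proved an $n^{-1/2}$ rate under assumptions that force the minimax solution to equalize all risks and to be Pareto optimal. For the case of one dominant hard group they proposed a heuristic, and they left open the design and analysis of sampling schemes that are both minimax fair and Pareto optimal. This case is common: \citet{abernethy} report that one of the assumptions failed in all their experiments. We study the resulting question: \emph{how many samples, and from which groups, are needed to learn a minimax fair classifier that does no unnecessary harm?}

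Our \emph{main contributions} are: \textbf{1)} In Section~\ref{sec:alg} we give a strategy $\Apar$ that samples in two rounds and attains excess risk $\eps$ and unnecessary harm $\gamma$ with $\widetilde O(dm^2/(\eps\gamma)^2)$ samples. \textbf{2)} We prove a matching lower bound, and show that non-adaptive schemes need $m$ times more. With $\gamma=\eps$ the optimal rate is thus $n^{-1/4}$, already for two groups. \textbf{3)} We show that every VC class has either nearly linear or quadratic sample complexity in $m$. The first case occurs exactly when the class is online learnable. \textbf{4)} In Section~\ref{sec:ext} we recover the rate $n^{-1/2}$ for a weaker guarantee, with a matching lower bound for $d\ge m$. The table gives the worst-case budgets for returning a member of the class, for large $d\ge m$ and up to logarithms.

\begin{center}
\begin{tabular}{lll}
\toprule
Guarantee, to accuracy $\eps$ & Budget & Reference\\
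\midrule
minimax & $dm/\eps^2$ & \citet{zhang}\\
as good as a nearly minimax Pareto optimum & $dm^2/\eps^2$ & Theorem~\ref{thm:comp}\\
minimax with no unnecessary harm & $dm^2/\eps^4$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Related Work.} The minimax objective alone is well understood through multi-distribution learning \citep{haghtalab}. Its sample complexity is $\widetilde\Theta((d+m)/\eps^2)$ if the output may be randomized (\citealp{zhang}; see also \citealp{peng}). These guarantees say nothing about groups whose risk is below the maximum. \citet{martinez} analyze Pareto fairness with known risks. \citet{diana} prove generalization bounds for a relaxation of lexicographic fairness. Its slacks may depend on the classifier, so it does not bound the unnecessary harm.

The closest statistical work is by \citet{sukenik}. They show that an empirically Pareto optimal hypothesis competes with a true Pareto optimum under a ``ray completeness'' assumption, and that this can fail otherwise. Theorem~\ref{thm:comp} obtains such a guarantee without assumptions, and our lower bounds apply to all algorithms. Other work bounds the excess risk of scalarized objectives \citep{wegel}, or identifies the Pareto set among finitely many bandit arms \citep{auer}.

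Finite Littlestone dimension is known to characterize online learning \citep{bendavid} and private learning \citep{almm,bun}. Its relation to thresholds has been used to study equilibria of infinite games \citep{hanneke,assos}, and our bound on the length of improvement sequences is in the same spirit. To our knowledge, its role in learning Pareto optimal classifiers is new.

\section{Problem Formulation}

There are $m\ge2$ groups, with unknown distributions $P_1,\dots,P_m$ on $\mathcal X\times\{0,1\}$, and a class $\F\subset\{0,1\}^{\mathcal X}$. Unless stated otherwise, $d\ge1$ bounds the VC dimension of $\F$. We make the usual measurability assumptions. Let $L(z,f)=P_z(f(X)\ne Y)$ and $L(f)=(L(z,f))_{z\in[m]}$. Operations and inequalities on vectors are coordinatewise, $\odot$ is the coordinatewise product, and $\avg(u)=\frac1m\sum_z u_z$. The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.

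Let $\V$ be the closure of $\{L(f):f\in\F\}$, and $M^*=\min_{v\in\V}\max_z v_z$. The \emph{Pareto front} $\PF$ is the set of minimal elements of $\V$. By compactness, every $v\in\V$ satisfies $p\le v$ for some $p\in\PF$. We write $\PF_\eps=\{p\in\PF:\max_zp_z\le M^*+\eps\}$. The \emph{excess risk} and the \emph{unnecessary harm} of $f\in\F$ are
\[
\Rk(f)=\max_z L(z,f)-M^*,\qquad
\Hm(f)=\max\{\|L(f)-v\|_\infty: v\in\V,\ v\le L(f)\}.
\]
So $\Hm(f)$ is the most that one group could gain at no cost to any other, a standard kind of approximate efficiency \citep{white}. We call $f$ \emph{$(\eps,\gamma)$-fair} if $\Rk(f)\le\eps$ and $\Hm(f)\le\gamma$. For closed risk sets, $(0,0)$-fairness is the definition of \citet{martinez}.

\begin{problem}\label{prob}
Let $\eps,\gamma,\delta\in(0,1)$. In each of at most $n$ steps, a scheme selects a group $z$ using its past observations and receives an independent sample from $P_z$. It then outputs $\hat f\in\F$. For all $P_1,\dots,P_m$, the output must be $(\eps,\gamma)$-fair with probability at least $1-\delta$. We write $n^*(\F,m,\eps,\gamma)$ for the least $n$ for which this is possible with $\delta=1/3$.
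\end{problem}

\subsection{Properties of Fair Classifiers}

\textbf{Property 1.} An $(\eps,\gamma)$-fair classifier is close to the nearly minimax part of the front:
\begin{equation}\label{eq:close}
\|L(f)-p\|_\infty\le\gamma\quad\text{for some }p\in\PF_\eps.
\end{equation}
Indeed, any $p\in\PF$ below $L(f)$ will do. Our main lower bound holds even for this weaker requirement.

\textbf{Property 2.} For a mixture $\pi$ in the simplex $\Delta_m$, let $f_\pi$ minimize $\sum_z\pi(z)L(z,f)$. A fair classifier need not be of this form. Among the risk vectors $(0,0.8)$, $(0.8,0)$ and $(0.5,0.5)$, the last is fair and is optimal for no mixture. Problem~\ref{prob} therefore lets the scheme choose the training objective as well as the data.

\textbf{Property 3.} The analysis of \citet{shekhar} rests on a monotonicity condition, their Assumption~1. This condition can hold only for two groups, as we prove in Appendix~\ref{app:mono}.

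\begin{proposition}\label{prop:mono}
Let $m\ge3$, and consider any loss with finite risks and any choice of minimizers $(f_\pi)_{\pi\in\Delta_m}$. It is impossible that, for every $z$, the map $\pi\mapsto L(z,f_\pi)$ is continuous on $\Delta_m$ and satisfies $L(z,f_\pi)<L(z,f_\nu)$ whenever $\pi(z)>\nu(z)$.
\end{proposition}

\subsection{A Synthetic Model}

The following model shows why Problem~\ref{prob} is harder than minimax learning.

\begin{definition}[\texttt{Staircase}]\label{def:stair}
Let $\eps,\gamma\le1/48$. There is one \emph{hard} group and there are $k\ge1$ \emph{easy} groups. Set
\[
q=2\lfloor 1/(48\gamma)\rfloor,\qquad J=kq,\qquad \rho=3\eps/J .
\]
Assign each of the steps $1,\dots,J$ to an easy group, $q$ to each. Let $a_z(j)$ count the steps $i>j$ assigned to $z$. An instance is a \texttt{Staircase} with hidden bit $\theta$ if, for some $c_0\in[1/4,1/2]$, every $f\in\F$ either has risk $1$ on some group or has a \emph{position} $j\in\{0,\dots,J\}$, meaning that
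\[
L(z,f)=3\gamma\,a_z(j)\ \text{ for easy }z,\qquad
L(\mathrm{hard},f)=c_0+\rho j-\rho\,\ind{f\text{ is \emph{lucky}}},
\]
and that its risk on any remaining group is $0$. Every position is occupied. Every position $j\equiv\theta\pmod2$ contains a lucky classifier, and no other position $j<J$ does.
\end{definition}

Here $J\ge2$ is even, $3\gamma q\le1/8$, and $\rho\le\min\{1/32,\,144\eps\gamma/k\}$. Each step gives one easy group a gain of $3\gamma$. Taking all steps costs the hard group about $3\eps$, so a fair classifier must stop earlier. But every second step is free, so it must also stop at the right parity. Finding that parity requires measuring the hard group's risk to accuracy $\rho\asymp\eps\gamma/k$.

\section{Adaptive Sampling Strategy}\label{sec:alg}

A direct approach minimizes the augmented Tchebycheff objective $\max_zu_z+\frac\eps2\avg(u)$ \citep{steuer} over the empirical risk vectors $u$. It succeeds if every risk is estimated to within $\eps\gamma/(8m)$, which takes $\widetilde O(dm^3/(\eps\gamma)^2)$ samples. To save a factor of $m$, we must find out which groups need high accuracy. The difficulty is that these groups change as the classifier is improved. Algorithm~\ref{alg} resolves this in three phases, with parameters
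\[
\tau=\frac{\eps}{3+\ln m},\qquad
N=\Big\lceil C\Big(\frac{m}{\gamma\tau}\Big)^2\Big(d\ln\frac m{\gamma\tau}+\ln\frac2\delta\Big)\Big\rceil .
\]

\textbf{\textit{Phase 1}} We sample all groups equally, and obtain empirical risk vectors $\Lt(f)$ with minimax value $B$.

\textbf{\textit{Phase 2}} We maintain a ceiling $b_z\ge B$ for each group. The ceilings determine weights, a penalty and a candidate set:
\begin{equation}\label{eq:defs}
w_z=\frac{e^{(b_z-B)/\tau}}{\sqrt m},\qquad
\pen(u)=\frac{\|w\odot(u-b)_+\|_2}{\tau},\qquad
\G=\{f\in\F:\Lt(f)\le b+\tau\}.
\end{equation}
We move to a candidate whenever its gain in average risk exceeds its penalty, and raise the ceilings that it violates. This is similar to the search behind the variational principle of \citet{ekeland}. The penalty is chosen so that every increase in $\|w\|_2$ is paid for by a decrease in average risk.

\textbf{\textit{Phase 3}} We draw fresh samples in the proportions $\pi(z)\propto w_z^2$ and minimize a penalized average risk. (Sample sizes tied to running maxima of exponential weights also appear in \citealp{zhang}.)

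\begin{algorithm}[t]
\caption{Adaptive sampling for minimax Pareto fairness ($\Apar$)}\label{alg}
Draw $\lceil N/m\rceil$ samples from each group, giving empirical risks $\Lt$\;
$f^\circ\in\argmin_{f\in\F}\max_z\Lt(z,f)$;\quad $B\leftarrow\max_z\Lt(z,f^\circ)$;\quad $b\leftarrow(B,\dots,B)$\;
\While{some $f\in\G$ has $\avg(\Lt(f))+\pen(\Lt(f))<\avg(\Lt(f^\circ))$}{
$f^\circ\leftarrow f$;\quad $b\leftarrow\max\{b,\Lt(f)\}$;\quad update $w$, $\pen$ and $\G$ by \eqref{eq:defs}\;
}
Draw $N_z=\lceil Nw_z^2\rceil$ fresh samples from each group $z$, giving empirical risks $\Lh$\;
\KwOut{$\hat f\in\argmin_{f\in\G}\Phi(\Lh(f))$, where $\Phi=\avg+2\pen$}
\end{algorithm}

\subsection{Theoretical Analysis}

\textbf{Upper Bound.} The proof of the following result is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For all distributions $P_1,\dots,P_m$, the strategy $\Apar$ draws at most
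\[
12N=O\Big(\frac{m^2\ln^2m}{\eps^2\gamma^2}\Big(d\ln\frac m{\eps\gamma}+\ln\frac1\delta\Big)\Big)
\]
samples, and its output is $(\eps,\gamma)$-fair with probability at least $1-\delta$. On the same event, the harm summed over all groups is at most $\gamma$: $\|L(\hat f)-v\|_1\le\gamma$ for every $v\in\V$ with $v\le L(\hat f)$.
\end{theorem}

\begin{remark}
At this budget, $\Phi(\Lh(f))$ can be a badly biased estimate of $\Phi(L(f))$. The proof does not remove the bias. It uses only that the mean of the estimate is a monotone function of the true risks, which is enough to rule out domination.
\end{remark}

\textbf{Lower Bound.} The next result, proved in Appendix~\ref{app:lower}, shows that Theorem~\ref{thm:upper} is optimal up to logarithms in $d$, $m$, $\eps$ and $\gamma$ simultaneously.

\begin{theorem}\label{thm:lower}
Let $d,m\ge2$ and $\eps,\gamma\le1/48$. In each case below there is a class of VC dimension at most $d$ for which the stated budget is necessary to succeed with probability $2/3$ on all instances.
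\begin{enumerate}
\item[(a)] To output a classifier satisfying \eqref{eq:close}, even one outside $\F$, requires $n\ge c\,dm^2/(\eps\gamma)^2$.
\item[(b)] If the number of samples from each group is fixed in advance, the same task requires $n\ge c\,dm^3/(\eps\gamma)^2$.
\item[(c)] If $\F$ is replaced by the set of distributions over $\F$, both as outputs and in the definition of $\V$, then $(\eps,\gamma)$-fairness requires $n\ge c\,d\min\{d,m\}^2/(\eps\gamma)^2$.
\end{enumerate}
\end{theorem}

Part (c) shows that the slow rate persists for convex risk sets.

\textbf{Dependence on the Class.} For minimax fairness alone, $O(\ln m)$ samples per group suffice for any fixed VC class and accuracy. For Pareto fairness this depends on the Littlestone dimension $d_L$, the largest depth of a complete binary tree of points along every branch of which $\F$ realizes the branch labels.

\begin{theorem}\label{thm:tri}
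Let $\F$ contain at least two functions, let $\eps,\gamma\le1/48$, and write $n^*=n^*(\F,m,\eps,\gamma)$.
\begin{enumerate}
\item[(a)] If $d_L<\infty$, then $m/6\le n^*\le 2^{Cd_L/\gamma^2}\,m\ln m/\eps^2$.
\item[(b)] If $d_L=\infty$ and the VC dimension $d$ is finite, then there is $m_0$, depending only on $\F$, such that
\[
c\,\frac{m^2}{\eps^2\gamma^2}\ \le\ n^*\ \le\ \widetilde O\Big(\frac{dm^2}{\eps^2\gamma^2}\Big)\qquad\text{for all }m\ge m_0 .
\]
\item[(c)] If the VC dimension is infinite, then $n^*=\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tri}. Thus, for every fixed $\eps,\gamma\le1/48$, \emph{a class admits minimax Pareto fair learning with $o(m^2)$ samples if and only if it is online learnable}. Thresholds and linear classifiers fall under (b).

\section{Extension: Competing with the Pareto Front}\label{sec:ext}

Following the form of the excess bounds of \citet{sukenik}, call $f$ \emph{$\eps$-competitive} if $L(f)\le p+\eps$ for some $p\in\PF_\eps$. This is the one-sided version of \eqref{eq:close}. Every group fares almost as well as under one nearly minimax Pareto optimum, although $f$ itself may be dominated by a wide margin. The relaxation restores the usual dependence on $\eps$.

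\begin{theorem}\label{thm:comp}
There is an adaptive scheme that, for all $P_1,\dots,P_m$, outputs an $\eps$-competitive $\hat f\in\F$ with probability at least $1-\delta$, using
\[
\widetilde O\Big(\frac{dm\min\{d,m\}}{\eps^2\delta^2}\Big)
\]
samples. Conversely, let $\mu=\min\{d,m\}\ge64$ and $\eps\le1/48$. For some class of VC dimension at most $d$, every such scheme with $\delta=1/3$ needs $c\,d\mu^2/(\eps\ln\mu)^2$ samples.
\end{theorem}

The scheme, given in Appendix~\ref{app:comp}, keeps a list of classifiers that are almost as good as all those visited so far. It moves to a possible Pareto improvement only if this removes a fixed fraction of the list. When no such move remains, a random member of the list competes with a true Pareto optimum, even though that optimum has not been identified.

\section{Conclusion}

We determined the sample complexity of minimax Pareto fair classification up to logarithmic factors, and showed that its growth with the number of groups is governed by the Littlestone dimension. The results are statistical: our schemes search over the labelings of the sample, and we do not claim that they are computationally efficient. Two statistical questions remain open for $m\gg d$. The first is whether randomized classifiers, as in Theorem~\ref{thm:lower}(c), avoid the quadratic cost for every VC class. The second is to close the gap in Theorem~\ref{thm:comp}.

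\appendix

\section{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

The argument is related to the fact that a local proper scoring rule must be logarithmic \citep{bernardo}.

Suppose both properties hold, and let $\pi(z)=\nu(z)<1$. Moving $\pi$ slightly towards the vertex $e_z$ and using continuity gives $L(z,f_\pi)\le L(z,f_\nu)$. By symmetry, equality holds. Hence $L(z,f_\pi)=g_z(\pi(z))$ for strictly decreasing functions $g_z:[0,1]\to\mathbb R$.

Let $\beta=g_1(1/4)-g_1(1/2)>0$, fix an integer $K\ge1$, and set $t=1/(4K)$. Some $a\in\{\frac14,\frac14+t,\dots,\frac12-t\}$ has $g_1(a)-g_1(a+t)\ge4\beta t$. For $i\in[K]$, take $\pi=(a,it,1-a-it,0,\dots,0)$ and $\nu=\pi+t(e_1-e_2)$. Under the mixture $\pi$, the classifier $f_\pi$ is at least as good as $f_\nu$. Therefore
\[
it\,\big[g_2((i-1)t)-g_2(it)\big]\ \ge\ a\,\big[g_1(a)-g_1(a+t)\big]\ \ge\ \beta t .
\]
Dividing by $it$ and summing gives $g_2(0)-g_2(1/4)\ge\beta\sum_{i\le K}1/i$ for every $K$, a contradiction. \qed

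\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two standard facts.
\begin{itemize}
\item[(F1)] With $C(d+\ln(1/\delta))/\eta^2$ or more samples from a distribution, the empirical risks of all $f\in\F$ are within $\eta$ of their true risks with probability $1-\delta$. On $n$ points, $\F$ has at most $(n+1)^d$ labelings, and at most $(en/d)^d$ if $n\ge d$ \citep[Chapter 6]{ssbd}.
\item[(F2)] (Talagrand's inequality.) If $X$ has independent coordinates in $[0,1]$, and $\Psi$ is convex and $\kappa$-Lipschitz in the Euclidean norm, then $\Pr(|\Psi(X)-\E\Psi(X)|>t)\le2e^{-ct^2/\kappa^2}$ \citep[Theorem 5.2.16]{vershynin}.
\end{itemize}

\begin{lemma}\label{lem:w}
Phase 2 terminates. At termination, $\Lt(f^\circ)\le b$, $\|w\|_2\le3$, $b\le B+\tau\ln(3\sqrt m)$, and
\begin{equation}\label{eq:stop}
\avg(\Lt(f))+\pen(\Lt(f))\ge\avg(\Lt(f^\circ))\quad\text{for all }f\in\G .
\end{equation}
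\end{lemma}

\begin{proof}
The vector $\Lt(f)$ takes finitely many values and $\avg(\Lt(f^\circ))$ strictly decreases, so the loop ends. The first and last claims hold by construction.

A move to $f$ multiplies $w_z$ by $e^{x_z}$, where $x=(\Lt(f)-b)_+/\tau\in[0,1]^m$. Since $e^s-1\le2s$ on $[0,1]$, the change in $w$ has norm at most $2\|w\odot x\|_2=2\pen(\Lt(f))$. This is less than twice the decrease in $\avg(\Lt(f^\circ))$. The decreases sum to at most $1$, and initially $\|w\|_2=1$. So $\|w\|_2\le3$, and $w_z\le3$ gives the bound on $b$.
\end{proof}

The total number of samples is thus at most $(N+m)+(9N+m)\le12N$. We now condition on the first sample, which fixes $b$, $w$, $\G$ and $\Phi$. For $p\in[0,1]^m$, define
\[
\overline\Phi(p)=\E\,\Phi(U),\qquad\text{where the }N_zU_z\sim\mathrm{Binomial}(N_z,p_z)\text{ are independent.}
\]
Then $\overline\Phi$ is continuous, and $\E\,\Phi(\Lh(f))=\overline\Phi(L(f))$. Binomials are stochastically increasing in $p_z$ and $\pen$ is nondecreasing, so
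\begin{equation}\label{eq:mono}
\overline\Phi(p)-\overline\Phi(v)\ \ge\ \|p-v\|_1/m\qquad\text{whenever }v\le p .
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/3$, we have $\sup_{f\in\F}|\Phi(\Lh(f))-\overline\Phi(L(f))|\le\gamma/(2m)$.
\end{lemma}

\begin{proof}
Regard $\Phi(\Lh(f))$ as a function $\Psi$ of the vector of losses of $f$ on the $\sum_zN_z\le10N$ fresh samples. This function is convex. Changing the loss vector by $\Delta$, with block $\Delta_z$ in group $z$, changes the $z$th empirical risk by at most $\|\Delta_z\|_2/\sqrt{N_z}$. Since $N_z\ge Nw_z^2\ge N/m$, the average changes by at most $\|\Delta\|_2/\sqrt N$, and the penalty by at most $\|\Delta\|_2/(\tau\sqrt N)$. So $\Psi$ is $\kappa$-Lipschitz with $\kappa=3/(\tau\sqrt N)$.

Let $t=\gamma/(2m)$, and let $\Lh'$ come from an independent copy of the sample. By (F2) and the choice of $N$, each fixed $f$ has $|\Phi(\Lh'(f))-\overline\Phi(L(f))|\le t/2$ with probability at least $1/2$. By the usual ghost sample argument, the failure probability in the lemma is at most
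\[
2\Pr\Big(\sup_f|\Phi(\Lh(f))-\Phi(\Lh'(f))|>t/2\Big).
\]
Pair each sample with its copy, condition on the pairs, and swap within each pair independently with probability $1/2$. For a fixed labeling of the paired points, the two loss vectors have the same law, and each has independent coordinates. Apply (F2) to each with deviation $t/4$, and take a union bound over the labelings. The failure probability is at most
\[
8\,(20eN/d)^d\exp\big(-c\,N\gamma^2\tau^2/m^2\big),
\]
which is at most $\delta/3$ when the constant in $N$ is large enough.
\end{proof}

Let $\eta=\tau/(30\sqrt m)$. Both samples contain at least $N/m\ge C(d+\ln(3m/\delta))/\eta^2$ points from each group. By (F1) and Lemma~\ref{lem:conc}, the following hold together with probability $1-\delta$: both $\Lt$ and $\Lh$ are uniformly within $\eta$ of $L$, and the bound of Lemma~\ref{lem:conc} is true. We work on this event.

\emph{Excess risk.} We have $B\le M^*+\eta$ and $\hat f\in\G$. By Lemma~\ref{lem:w},
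\[
\Rk(\hat f)\le2\eta+\tau+\tau\ln(3\sqrt m)\le\tau(3+\ln m)=\eps .
\]

\emph{The output lies well inside $\G$.} Since $\|w\|_2\le3$, the function $\Phi$ is $(7/\tau)$-Lipschitz in the sup norm. Hence
\[
\avg(\Lt(f^\circ))+\pen(\Lt(\hat f))
\stackrel{(a)}{\le}\Phi(\Lt(\hat f))
\stackrel{(b)}{\le}\Phi(\Lt(f^\circ))+\frac{28\eta}\tau
\stackrel{(c)}{=}\avg(\Lt(f^\circ))+\frac{28\eta}\tau .
\]
Here \textbf{(a)} is \eqref{eq:stop}; \textbf{(b)} uses $\Phi(\Lh(\hat f))\le\Phi(\Lh(f^\circ))$ and $\|\Lh(f)-\Lt(f)\|_\infty\le2\eta$; and \textbf{(c)} uses $\Lt(f^\circ)\le b$. As $w_z\ge1/\sqrt m$, it follows that $\Lt(\hat f)\le b+28\eta\sqrt m$.

\emph{Harm.} Let $v\in\V$ satisfy $v\le L(\hat f)$, and take $g_i\in\F$ with $L(g_i)\to v$. Then
\[
\Lt(g_i)\le\Lt(\hat f)+2\eta+o(1)\le b+28\eta\sqrt m+2\eta+o(1).
\]
Since $\tau=30\eta\sqrt m$ and $m\ge2$, we have $g_i\in\G$ for large $i$. The optimality of $\hat f$ and Lemma~\ref{lem:conc} give $\overline\Phi(L(\hat f))\le\overline\Phi(L(g_i))+\gamma/m$. Letting $i\to\infty$ and applying \eqref{eq:mono} yields $\|L(\hat f)-v\|_1\le\gamma$. \qed

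\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:stair}
In a \textup{\texttt{Staircase}}, the risks on the easy groups of any classifier satisfying \eqref{eq:close} determine $\theta$.
\end{lemma}

\begin{proof}
Easy risks at any position are at most $1/8$, so position $0$ shows that $M^*\le c_0$. A point $p\in\PF_\eps$ therefore has a position $j$, with $\rho(j-1)\le\eps$. Thus $j\le J/3+1<J$. If $j\not\equiv\theta$, a lucky classifier at $j+1$ has the same hard risk as $p$ and dominates it. Hence $j\equiv\theta$. Distinct positions differ by at least $3\gamma$ on some easy group, so at most one position is within $\gamma$ of a given vector of easy risks.
\end{proof}

We hide $\theta$ in a noisy parity. For $S\in\{0,1\}^D$, let $\chi_S(x)=\langle S,x\rangle\bmod2$. Under the distribution $Q_S$, the point $x$ is uniform on $\{0,1\}^D$, and $y=\chi_S(x)$ with probability $\frac12+2\rho$, where $\rho\le1/16$. The risk of $\chi_{S'}$ under $Q_S$ is $\frac12-2\rho\ind{S'=S}$.

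\begin{lemma}\label{lem:test}
Let $S$ be uniform, and let $\theta$ consist of its first $r$ bits, where $1\le r\le(D+1)/2$. Suppose a procedure receives $n\le D/(1000\rho^2)$ samples from $Q_S$ and outputs a list of at most $2^{r-1}$ strings. Then the list contains $\theta$ with probability at most $0.6$.
\end{lemma}

\begin{proof}
Let $Q$ be the uniform distribution of $(x,y)$. The likelihood ratios $dQ_S/dQ=1+4\rho(-1)^{y+\chi_S(x)}$ have inner products $1+16\rho^2\ind{S=S'}$ in $L^2(Q)$. So the law of the sample given $\theta$ has $\chi^2$-divergence from $Q^n$ equal to
\[
\frac{(1+16\rho^2)^n-1}{2^{D-r}}\ \le\ 0.016\,D\,e^{0.016D}\,2^{-(D-1)/2}\ \le\ \frac1{25}.
\]
Its total variation distance from $Q^n$ is then at most $1/10$. Under $Q^n$ the list is independent of $\theta$, and contains it with probability at most $1/2$.
\end{proof}

In the constructions of this appendix, every classifier gives label $0$ to an extra point $\star$. All mass that we leave unspecified is placed on $(\star,0)$.

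\emph{Parts (a) and (b).} Let $D=d-1$, and take the domain $\{1,2,\dots\}\sqcup\{0,1\}^D\sqcup\{\star\}$. For every $j\ge0$ and every $S'$ with $S'_1\equiv j\pmod2$, include the classifier that equals $\ind{i\le j}$ on integers $i$ and $\chi_{S'}$ on the cube. A shattered set contains at most one integer and at most $D$ points of the cube, so the VC dimension is at most $d$.

Use Definition~\ref{def:stair} with $k=m-1$. Easy group $z$ puts mass $3\gamma$ on $(i,1)$ for each step $i$ assigned to it. The hard group gives weight $1/2$ to $Q_S$, and puts mass $\rho$ on $(i,0)$ for each $i\le J$. This is a \texttt{Staircase} with $c_0=1/4$ and $\theta=S_1$. A classifier has position $\min\{j,J\}$, and is lucky if $S'=S$.

Only the hard group depends on $S$, and $n$ samples from it can be simulated from $n$ samples of $Q_S$. The easy risks of any output can be computed without knowing $S$. By Lemma~\ref{lem:stair}, and Lemma~\ref{lem:test} with $r=1$, a successful scheme has $n>D/(1000\rho^2)\ge c\,dm^2/(\eps\gamma)^2$. For (b), make the hard group one that receives at most $n/m$ samples.

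\emph{Part (c).} Let $k=\min\{m-1,\lfloor d/2\rfloor\}$, $D=d-k$ and $\rho=96\eps\gamma/k\le1/24$. A classifier consists of any labeling of points $x_1,\dots,x_k$ together with any parity on the cube. The VC dimension is at most $k+D=d$. Group $z\le k$ puts mass $1/8$ on $(x_z,1)$. Group $k+1$ gives weight $1/2$ to $Q_S$, and puts mass $3\eps/k$ on each $(x_z,0)$.

Suppose a randomized classifier labels $x_z$ by $1$ with probability $a_z$, and uses $\chi_S$ with probability $\lambda$. Every $(a,\lambda)\in[0,1]^{k+1}$ is attainable. The risks are
\[
\frac{1-a_z}8\ \text{ for }z\le k,\qquad \frac14-\rho\lambda+\frac{3\eps}k\sum_za_z\ \text{ for group }k+1 .
\]
So $M^*=1/4-\rho$, and excess risk at most $\eps$ forces $a_z\le1/3$ for some $z$. If $\lambda\le1/2$, raise $\lambda$ to $1$ and raise $a_z$ by $16\gamma$. The risk of group $k+1$ changes by at most $-\rho/2+48\eps\gamma/k=0$, while group $z$ gains $2\gamma$. A fair output must therefore have $\lambda>1/2$, which identifies $S$. Lemma~\ref{lem:test} gives $n>D/(1000\rho^2)$, as claimed. \qed

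\section{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

When all groups have the same distribution, Problem~\ref{prob} includes agnostic PAC learning, which is impossible for infinite VC dimension. This proves (c). For the other parts, call a sequence of distinct points a \emph{ladder} if $\F$ realizes on it every word $0^a1^b$ of that length. We use two known facts.
\begin{itemize}
\item[(F3)] If $d_L<\infty$, then for every $h$ there is a randomized online predictor whose expected number of mistakes, on any labeled sequence of length $h$, exceeds that of the best $f\in\F$ by at most $C\sqrt{d_Lh}$ \citep{bendavid,alon21}.
\item[(F4)] If $d_L=\infty$, there are ladders of every length. This is due to Shelah; see \citet[Theorem 3]{almm}.
\end{itemize}

\subsection{Finite Littlestone dimension}

\begin{lemma}\label{lem:ladder}
Let $\Lambda=2^h$ and $f_0,\dots,f_{\Lambda-1}\in\F$. Suppose that for each $1\le i<\Lambda$ there are a group $z_i$ and a number $r_i$ with
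\[
L(z_i,f_j)\ge r_i+\gamma/8\ \text{ for }j<i,\qquad L(z_i,f_j)\le r_i-\gamma/8\ \text{ for }j\ge i .
\]
Then $h\le Cd_L/\gamma^2$.
\end{lemma}

\begin{proof}
Draw $I$ uniformly from $\{0,\dots,\Lambda-1\}$ and locate it by binary search. The $t$th question asks whether $I<i_t$, where $i_t$ is determined by the earlier answers. The $h$ answers are independent fair bits. In round $t$, draw an example from $P_{z_{i_t}}$ and flip its label if $I<i_t$.

Given the past and the current point, the resulting label is a fair bit. So every online predictor makes $h/2$ mistakes in expectation. Given the earlier answers, $f_I$ errs in round $t$ with probability at most
\[
\tfrac12(1-r_{i_t}-\gamma/8)+\tfrac12(r_{i_t}-\gamma/8)=\tfrac12-\gamma/8 .
\]
By (F3), $\gamma h/8\le C\sqrt{d_Lh}$.
\end{proof}

Let $h$ be the least integer exceeding the bound of Lemma~\ref{lem:ladder}. Set $\Lambda=2^h$ and $\eta=\min\{\eps,\gamma\}/(32\Lambda)$. The VC dimension is at most $d_L$. So, by (F1), the budget in (a) gives empirical risks $\Lh$ that are uniformly within $\eta$ of $L$ with probability $2/3$. Start from an empirical minimax classifier $f_0$. As long as possible, move from $f_{i-1}$ to a classifier $f_i$ with
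\[
\Lh(f_i)\le\Lh(f_{i-1})+3\eta,\qquad \Lh(z_i,f_i)\le\Lh(z_i,f_{i-1})-\gamma/2\ \text{ for some }z_i .
\]

Suppose $\Lambda-1$ moves are made. Along them, no empirical risk rises by more than $3\Lambda\eta$ between any two times. Since $3\Lambda\eta+\eta\le\gamma/8$, the hypothesis of Lemma~\ref{lem:ladder} holds with $r_i=\Lh(z_i,f_{i-1})-\gamma/4$. This contradicts the choice of $h$.

So the search stops earlier, at some $\hat f$ with $\Rk(\hat f)\le2\eta+3\Lambda\eta\le\eps$. If some $v\in\V$ witnessed $\Hm(\hat f)>\gamma$, any $g\in\F$ with $\|L(g)-v\|_\infty\le\eta$ would provide another move. Hence $\hat f$ is $(\eps,\gamma)$-fair.

For the lower bound, take a point on which two members of $\F$ disagree, and concentrate all groups on it. One uniformly chosen group has a constant label $\theta$, itself uniform, and the others have fair random labels. Excess risk below $1/2$ requires predicting $\theta$. By coupling with the instance in which all labels are fair, the special group is sampled with probability at most $n/m$. The success probability is thus at most $1/2+n/m$, so $n\ge m/6$. This proves (a).

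\subsection{Infinite Littlestone dimension}

The upper bound in (b) is Theorem~\ref{thm:upper}. For the lower bound, (F4) alone is not enough, because other members of $\F$ could dominate the thresholds. We first show that a bounded number of examples excludes all of them. The argument adapts the use of maximal alternation on indiscernible sequences in model theory \citep{simon}.

\begin{lemma}\label{lem:pin}
Suppose $d<\infty$ and $d_L=\infty$. There is an integer $k_\F\ge1$ with the following property. For every $J$, there are points $x_1,\dots,x_J$ and $k_\F$ labeled examples, called \emph{pins}, such that the members of $\F$ that are correct on all pins realize on $x_1,\dots,x_J$ exactly the words $1^t0^{J-t}$, $0\le t\le J$.
\end{lemma}

\begin{proof}
The \emph{trace} of a tuple of points is the set of words that $\F$ realizes on it. Subsequences of ladders are ladders. By (F4) and Ramsey's theorem, for every $K$ there is a ladder of length $K$ in which subsequences of equal length have equal traces. Each length admits finitely many traces. A diagonal argument therefore gives sets $W_k\subset\{0,1\}^k$ such that, for every $K$, some ladder of length $K$ has trace $W_k$ on all its subsequences of length $k$, for all $k\le K$. The set $W=\bigcup_kW_k$ has four properties.
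\begin{enumerate}
\item[(i)] It is closed under deleting letters.
\item[(ii)] At any place in a word of $W$, some letter can be inserted so that the result is in $W$. To see this, realize the word on a subsequence that omits one point at that place, and read the label of the omitted point.
\item[(iii)] It contains all words $0^a1^b$.
\item[(iv)] Its words have a bounded number of alternations, that is, of adjacent unequal letters. Otherwise (i) gives $(01)^{d+1}\in W$ and then $W_{d+1}=\{0,1\}^{d+1}$, contradicting the VC bound.
\end{enumerate}

Call a pair of words $(u,v)$ \emph{good} if $u0^a1^bv\in W$ for all $a,b\ge0$. The pair of empty words is good by (iii). By (iv), we can choose a good pair for which $u01v$ has the most alternations. We claim that
\begin{equation}\label{eq:pin}
u\,0^K\,10\,1^K\,v\notin W\quad\text{for some }K\ge1 .
\end{equation}
Suppose not. For each $K$, use (ii) to insert $2K$ letters inside the central $10$. At least $K$ of them are equal. So by (i), $W$ contains $u0^K1^K01v$ or $u010^K1^Kv$. One of these cases occurs for infinitely many $K$, and then $(u,01v)$ or $(u01,v)$ is good. In either case the associated word is $u0101v$, which has two more alternations than $u01v$. This contradiction proves \eqref{eq:pin}.

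Put $u'=u0^K$ and $v'=1^Kv$. If $\sigma$ has the form $0^a1^b$, then $u'\sigma v'\in W$ because $(u,v)$ is good. Any other $\sigma$ contains $10$, so $u'\sigma v'\notin W$ by (i) and \eqref{eq:pin}. Let $k_\F=|u'|+|v'|$, and take a tuple with trace $W_{k_\F+J}$. Its outer points, labeled by $u'$ and $v'$, are the pins. Its $J$ inner points, in reverse order, are $x_1,\dots,x_J$.
\end{proof}

Let $m\ge m_0=2k_\F+2$, and use Definition~\ref{def:stair} with $k=m-k_\F-1\ge m/2$. Give each pin its own group, concentrated on that pin. Every $f\in\F$ then either has risk $1$ on some group, or is correct on all pins and realizes a threshold $t\in\{0,\dots,J\}$. Give threshold $t$ the position
\[
j(t)=2t\ \text{ if }t\le J/2,\qquad j(t)=2(J-t)+1\ \text{ if }t>J/2 .
\]
Thus $j(t)$ climbs through the even positions and then descends through the odd ones. In particular, threshold $t$ gives the point $x_{J/2+1}$ the label $j(t)\bmod2$.

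To \emph{implement} a sequence $s_0,\dots,s_J$, put mass $|s_i-s_{i-1}|$ on each $x_i$, with label $0$ if $s_i>s_{i-1}$ and label $1$ otherwise. The loss of threshold $t$ from this mass is
\[
s_t-s_0+\textstyle\sum_i(s_{i-1}-s_i)_+ .
\]
\begin{itemize}
\item For easy group $z$, implement $s_t=3\gamma a_z(j(t))$. This sequence falls from $s_0\le1/8$ to $0$ and then rises to at most $s_0$. The mass used is at most $1/4$, and the loss is exactly $s_t$.
\item For the hard group, implement $s_t=\rho j(t)$. This uses mass at most $6\eps$ and gives loss $\rho j(t)+\rho(J-1)$. Add mass $1/2$ on $x_{J/2+1}$, with a label that equals $\theta$ with probability $\frac12+\rho$. This adds the loss $\frac14+\frac\rho2-\rho\ind{j(t)\equiv\theta}$.
\end{itemize}
Put all remaining mass on a pin. The result is a \texttt{Staircase} with $c_0=\frac14+\rho(J-\frac12)$.

By Lemma~\ref{lem:stair}, a successful scheme distinguishes the coins $\mathrm{Bernoulli}(\frac12\pm\rho)$ with probability $2/3$ from $n$ tosses. Their Kullback--Leibler divergence is at most $17\rho^2$. Pinsker's inequality gives $17n\rho^2/2\ge1/9$, so $n\ge c\,m^2/(\eps\gamma)^2$. This proves (b). \qed

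\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

\subsection{Upper bound}

\begin{lemma}\label{lem:chi}
Fix $n$, and an i.i.d.\ sequence from each group. With probability at least $1-\delta/3$, the following holds for all $f\in\F$ and all $N_1,\dots,N_m\ge1$ with sum at most $n$. If $\Lh$ uses the first $N_z$ samples of each group $z$, then
\[
\sum_zN_z\big(\Lh(z,f)-L(z,f)\big)^2\ \le\ \Gamma(n):=C\big((d+m)\ln(2n)+\ln(1/\delta)\big).
\]
\end{lemma}

\begin{proof}
Fix $(N_z)$ and a unit vector $a\in\mathbb R^m$. The quantity $\sum_za_z\sqrt{N_z}(\Lh(z,f)-L(z,f))$ is a weighted sum of independent centered losses, and its squared weights sum to $1$. By symmetrization, (F1) and Hoeffding's inequality, its supremum over $f$ exceeds $t\ge2$ with probability at most $2(2n+1)^de^{-t^2/8}$. Take a union bound over at most $n^m$ allocations and a $1/2$-net of the unit sphere of size at most $5^m$. The norm of a vector is at most twice its largest inner product with the net, which gives the claim.
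\end{proof}

\emph{The scheme.} Let $\tau=\eps/(4+2\ln m)$ and $\eta=\tau/10$. Draw $n_1=\widetilde O(dm/\eps^2)$ samples, equally from all groups, and round the empirical risks to the nearest multiple of $\eta$. By (F1), the resulting vectors $\Lt(f)$ are uniformly within $\eta$ of $L(f)$ with probability $1-\delta/3$. They form a set $\widetilde\V$ of size at most $K=\min\{(n_1+1)^d,(2+1/\eta)^m\}$. Set
\[
T=\lceil(3/\delta)\ln K\rceil,\qquad \rho=\tau/(13T),
\]
and let $N\ge m$ be the least integer with $\Gamma(8N)\le N\rho^2$.

Start with $f_0\in\argmin_f\max_z\Lt(z,f)$. After visiting $f_0,\dots,f_k$, define
\[
r_z=\max_{i\le j\le k}\big(\Lt(z,f_j)-\Lt(z,f_i)\big),\qquad w_z=\frac{e^{r_z/\tau}}{\sqrt m},
\]
\[
\mathcal S=\big\{u\in\widetilde\V:u\le\Lt(f_i)+\eps/2\text{ for all }i\le k\big\}.
\]
Abort if $\|w\|_2>2.5$ or $\mathcal S=\emptyset$. Otherwise, extend a second, independent sample to $\lceil Nw_z^2\rceil$ points from each group $z$, with empirical risks $\Lh$. Call $g\in\F$ \emph{admissible} if
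\[
\Lt(g)\le\Lt(f_k)+3\eta\qquad\text{and}\qquad\|w\odot(\Lh(g)-\Lh(f_k))_+\|_2\le3\rho .
\]
If, for some admissible $g$, more than a fraction $\delta/3$ of $\mathcal S$ violates $u\le\Lt(g)+\eps/2$, set $f_{k+1}=g$ and continue. Otherwise, draw $u$ uniformly from $\mathcal S$ and output some $\hat f$ with $\Lt(\hat f)=u$.

The weights never decrease, so the second sample has at most $6.25N+m\le8N$ points. Also $N=\widetilde O((d+m)\min\{d,m\}^2/(\eps\delta)^2)$. This gives the stated budget.

\emph{Termination.} Assume that $\Lt$ is accurate and that the event of Lemma~\ref{lem:chi} holds for $n=8N$. Then $\|w\odot(\Lh(f)-L(f))\|_2\le\rho$ for all $f$, in every round that is not aborted. Define $r^*$ and $w^*$ like $r$ and $w$, with $L$ in place of $\Lt$. Since $|r_z-r^*_z|\le\tau/5$, we have $0.8\,w\le w^*\le1.25\,w$.

We show by induction that $\|w^*\|_2\le1+k/T$ after $k\le T$ moves. This holds for $k=0$. Whenever it holds, $\|w\|_2\le2.5$, and so $r_z\le\tau\ln(2.5\sqrt m)\le\eps/2$. Then $\Lt(f_k)\in\mathcal S$, and the scheme does not abort. For a move to $g$, let $x=(L(g)-L(f_k))_+$. Admissibility gives $x\le5\eta\le\tau$ and $\|w\odot x\|_2\le5\rho$. Each $r_z^*$ increases by at most $x_z$. So the change in $w^*$ has norm at most
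\[
2\|w^*\odot x\|_2/\tau\le12.5\,\rho/\tau\le1/T,
\]
which completes the induction. After $T$ moves we would have $1\le|\mathcal S|<(1-\delta/3)^TK\le1$. Hence the scheme produces an output after some $k<T$ moves.

\emph{Correctness.} Take $p\in\PF$ with $p\le L(f_k)$. Since $\Lt(f_k)\le\Lt(f_0)+\eps/2$, we have $\max_zp_z\le M^*+2\eta+\eps/2$, so $p\in\PF_\eps$. Choose $g\in\F$ with $\|L(g)-p\|_\infty\le\min\{\eta,\rho/3\}$. This $g$ is admissible, and it does not depend on the final random draw. By the stopping rule, $\Lt(\hat f)\le\Lt(g)+\eps/2$ with probability at least $1-\delta/3$. In that case $L(\hat f)\le p+3\eta+\eps/2\le p+\eps$. The three failure probabilities sum to at most $\delta$.

\subsection{Lower bound}

We replace the staircase by a tree. Let
\[
s=\min\{m-1,\lfloor d/2\rfloor\}\ge32,\quad D=d-s,\quad r=\lceil\log_2s\rceil+1,\quad T=\lfloor s/(2r)\rfloor,\quad\rho=3\eps/T .
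\]
Then $2\le T\le2^{r-1}$, $r\le(D+1)/2$ and $\rho\le1/32$. The domain consists of the cube $\{0,1\}^D$, the point $\star$ of Appendix~\ref{app:lower}, and $2rT\le s$ points $x_{i,l,b}$ with $i\in[T]$, $l\in[r]$ and $b\in\{0,1\}$.

A classifier is given by a word $(a_1,\dots,a_j)$ over the alphabet $\{0,1\}^r$, with $1\le j\le T$, and a string $S'\in\{0,1\}^D$ whose first $r$ bits are $a_j$. It equals $\chi_{S'}$ on the cube and $0$ at $\star$. It gives $x_{i,l,b}$ the label $1$ exactly when $i\le j$ and the $l$th bit of $a_i$ is $b$. The VC dimension is at most $s+D=d$.

Each point $x_{i,l,b}$ has its own easy group, with mass $1/8$ on $(x_{i,l,b},1)$. The hard group gives weight $1/2$ to $Q_S$, and puts mass $\rho/r$ on every $(x_{i,l,b},0)$. All other mass is on $(\star,0)$. The hard risk is $\frac14+\rho j-\rho\ind{S'=S}$, so $M^*=1/4$. Let $\theta$ be the first $r$ bits of $S$.

A point $p\in\PF_\eps$ has a word of length $j\le T/3+1<T$. Its last letter must be $\theta$, since otherwise appending $\theta$ and using $S'=S$ would dominate it. Now let $L(\hat f)\le p+\eps$. Since $\eps<1/8$, the classifier $\hat f$ gives label $1$ to every $x_{i,l,b}$ to which the classifier of $p$ does. So the word of $p$ is a prefix of the word of $\hat f$, and $\theta$ is among the at most $T\le2^{r-1}$ letters of the latter. By Lemma~\ref{lem:test},
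\[
n>\frac{D}{1000\rho^2}\ge\frac{c\,d\mu^2}{\eps^2\ln^2\mu}.
\]
This completes the proof. \qed

\end{document}
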